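# What a Large Known Corruption Budget Costs on Each Convex Body: Near-Tight Regret for Smooth Strongly Concave Dueling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Yao, Liu and Xu (2024) study continuous dueling bandits with corrupted utility differences, and state that for strongly concave utilities a unit of corruption costs order $d$ regret. We determine this cost, up to logarithmic factors, on every convex action set in the unit ball of $\mathbb R^d$. The utilities are Lipschitz, smooth and strongly concave with fixed parameters. The corruption may depend on the actions and has a known total budget $C\ge\sqrt{dT}$.

One geometric quantity governs both the lower and the upper bound. Until it reaches order $T$, the minimax regret is $\tilde\Theta(\sqrt d\,C)$ on the ball and $\tilde\Theta(\sqrt d\,C+\min\{dC,\sqrt{CT}\})$ on the inscribed cube. On every polytope it is $\tilde\Theta(dC)$ once $C/T$ is small enough.

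Linear and spherical quadratic utilities do not predict the answer. On an explicit polytope, with $T\ge d^4$ and $d\to\infty$, they can be learned under any budget $o(T/\sqrt d)$. For the full class, a budget of $T/d^{3/4}$ already forces linear regret, and the exponent $3/4$ is sharp. Our upper bounds are information-theoretic.

## 1. Introduction

A recommender that learns from comparisons often searches a continuous space of embeddings, and its users' judgments can be systematically wrong. Cheng et al. (2024) model this by adding a corruption term to the utility difference in the dueling bandit of Yue and Joachims (2009). For strongly concave utilities and corruption that decays like $t^{\rho-1}$, they state matching regret bounds of order $d\max\{\sqrt T,T^\rho\}$. For arbitrary corruption of total size $C$, their bound is at best of order $(dC)^{2/3}T^{1/3}+dC$, even when tuned with knowledge of $C$.

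How far can these bounds be improved? A designer knows the action set in advance, so it is natural to ask this separately for each set. The difficulty is that the utility class is infinite-dimensional. Comparing nearby actions gives an accurate gradient, but the signal is weak and cheap to erase. Comparing distant actions gives a strong signal, but unknown curvature distorts it. The best compromise depends on the shape of the set.

**Our Contributions.** We work with the smooth strongly concave class of Cheng et al., with fixed parameters that allow condition number at least 3. The corruption is arbitrary and its budget $C$ is known.

- We define the *price* of a convex body and prove that it determines the minimax regret up to logarithmic factors whenever $C\ge\sqrt{dT}$ (Theorem 1). The lower bound holds even if the link function is known. The upper bound does not need the link.
- We compute the price in the main cases (Theorem 2). Regret $\tilde O(d^{3/2}\sqrt T+dC)$ is achievable on every body. The coefficient $d$ is necessary on every polytope when $C/T$ is small. On the ball, the shape used in the synthetic experiments of Cheng et al., regret $\tilde O(d\sqrt T+\sqrt d\,C)$ is achievable.
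- We show that unknown curvature can reduce the tolerable budget by a factor $d^{1/4}$, already at condition number 3 (Theorem 3). The family $\theta^\top a-\frac12|a|^2$, on which the lower bound of Cheng et al. is built, can therefore be polynomially easier than the class that contains it.

We do not claim tightness for $C<\sqrt{dT}$, and we do not claim computational efficiency.

## 2. Related Work

**Corrupted Linear and Dueling Bandits:** Against an adversary who sees the action, Bogunovic et al. (2021) prove an $\Omega(dC)$ lower bound on a set of orthogonal arms. Regret $\tilde O(d\sqrt T+dC)$ is known for stochastic linear bandits (He et al., 2022), linear dueling bandits (Di et al., 2025) and adversarial linear bandits (Di and Gu, 2026). These bounds are optimal for the worst action set. Liu et al. (2024) obtain the coefficient $\sqrt d$ against a weaker adversary, who pays for the largest corruption over all actions. Our $\sqrt d$ on the ball holds against the stronger adversary and for nonparametric utilities. Zhao and Tan (2026) study how geometry affects corruption terms in instance-dependent bounds for linear losses.

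**Concave Utilities:** Kumagai (2017) obtains $\sqrt T$-type dueling regret for smooth strongly concave utilities without corruption. Cheng et al. (2024), the closest work, extend that analysis to corrupted feedback. Zeroth-order optimization with adversarial errors (Risteski and Li, 2016; Loginov et al., 2026) bounds the error of each query, whereas our adversary may concentrate its budget.

**Origins of the Techniques:** Masking an instance until the budget runs out is standard (Lykouris et al., 2018; Bogunovic et al., 2021). Our price is a second-order relative of the domination inequality for 1-summing operators (Pietsch, 1967). Its two uses follow the duality between hard alternatives and linear estimators (Donoho, 1994) and resemble the decision-estimation coefficient (Foster et al., 2021). We view the winning probability against an anchor as a smooth function, as do Yue and Joachims (2009) and Kumagai (2017). We use Frank–Wolfe steps with inexact gradients (see Jaggi, 2013). The construction in Theorem 3 borrows thresholding over incoherent dictionaries from sparse recovery (see Donoho et al., 2006).

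## 3. The Problem of Corrupted Dueling on a Given Body

**Notation.** We write $|\cdot|$ for the Euclidean norm and $w_S(v)=\max_{a,a'\in S}v\cdot(a-a')$ for the width of a set $S$. For a function $\phi$ that is $C^2$ near the action set $\mathcal A$, let
$$H(\phi)=\max_{\mathcal A}\|\nabla^2\phi\|_{\rm op},\qquad \|\phi\|=\max\Big\{\max_{\mathcal A}|\nabla\phi|,\ H(\phi)\Big\}.$$
Constants in $O,\Omega,\Theta$ depend only on $\alpha,\beta,G,l_\sigma,L_\sigma$ below. A tilde hides powers of $\log(dT)$. We take $T\ge2$.

**Assumptions.**

1. The action set $\mathcal A\subset\mathbb R^d$ is compact and convex, has nonempty interior, and lies in the unit ball.
2. The utility $\mu$ belongs to $\mathcal F=\mathcal F(\alpha,\beta,G)$. That is, it is $C^2$, with $\alpha I\preceq-\nabla^2\mu\preceq\beta I$ and $|\nabla\mu|\le G$ on $\mathcal A$. We assume $0<\alpha\le\frac12$, $\beta\ge\frac32$ and $G\ge4$. These numerical thresholds matter only for lower bounds.
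3. The link $\sigma:\mathbb R\to[0,1]$ is $C^2$ and $L_\sigma$-Lipschitz, with $\sigma(0)=\frac12$. On $[-2G,2G]$ it satisfies $\sigma'\ge l_\sigma>0$ and $|\sigma''|\le L_\sigma$.

**Corrupted Feedback.** In round $t$ the learner presents $a_t,a_t'\in\mathcal A$. The adversary sees this pair and the history, and chooses $c_t$. Then $a_t$ wins with probability $\sigma(\mu(a_t)-\mu(a_t')+c_t)$. The only constraint is $\sum_t|c_t|\le C$.

A $\rho$-imperfect user of Cheng et al. has $|c_t|\le C_\kappa t^{\rho-1}$. For $\rho\in(0,1]$, our upper bounds apply to such a user with $C=C_\kappa T^\rho/\rho$. Our lower bounds concern arbitrary corruption.

**Learning Goal.** With $a^*$ the maximizer of $\mu$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[\sigma(\mu(a^*)-\mu(a_t))+\sigma(\mu(a^*)-\mu(a_t'))-1\big].$$
It lies between $l_\sigma$ and $L_\sigma$ times the expected sum of utility gaps. Let $V_{\mathcal A}(T,C)$ be its minimax value over utilities, links and adversaries. The learner knows $\mathcal A$, $T$, $C$ and the five constants.

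## 4. The Intrinsic Limit on Every Convex Body

Let $y$ be a point within distance 1 of $\mathcal A$, and let $x$ be its projection onto $\mathcal A$. For $\varepsilon\in(0,1]$ put
$$h(a)=(x-y)\cdot(a-x)+\tfrac12|a-x|^2,\qquad L=\{a\in\mathcal A:h(a)\le\varepsilon\}.$$
The function $h$ is the gap of the utility $-\frac12|a-y|^2$. It satisfies $\frac12|a-x|^2\le h(a)\le4$ on $\mathcal A$. We call $L$ a *lens*, since it is the intersection of $\mathcal A$ with a ball. Its squared diameter is at most $8\varepsilon$.

**Definition 1 (Price).** *Let $P(y,\varepsilon)$ be the infimum of the $P\ge0$ for which some finitely supported random point $X\in\mathcal A$ satisfies $\mathbb Eh(X)\le\varepsilon$ and*
$$w_L(\nabla\phi(x))\le P\;\mathbb E|\phi(X)-\phi(x)|+8\varepsilon\|\phi\|\quad\text{for all }\phi\in C^2.\tag{1}$$
*We call $X$ a design. Define*
$$P_{\mathcal A}(\varepsilon)=\sup_{y:\,\mathrm{dist}(y,\mathcal A)\le1}P(y,\varepsilon),\qquad \Phi_{\mathcal A}(T,C)=\sup_{0<\varepsilon\le1}\min\{\varepsilon T,\ P_{\mathcal A}(\varepsilon)\,C\}.$$

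Inequality (1) says that a smooth perturbation that tilts the lens substantially must be visible on average under a low-regret design. The price measures how faint that signal can be.

**Theorem 1 (Matching Bounds).** *Let Assumptions 1–3 hold, and let $C\ge0$.*

*(i) For every link and every learner, even one who knows the link and $C$, some $\mu\in\mathcal F$ and some adversary force $\mathrm{Reg}_T\ge\frac{l_\sigma}{40}\Phi_{\mathcal A}(T,C)$.*

*(ii) A learner who knows $C$ but not the link achieves*
$$\mathrm{Reg}_T=O\Big(\log T\cdot\Big[1+\Phi_{\mathcal A}\big(T,\ C+\sqrt{T(d+\log T)}\big)\Big]\Big).$$

*In particular, $1+V_{\mathcal A}(T,C)=\tilde\Theta(1+\Phi_{\mathcal A}(T,C))$ whenever $C\ge\sqrt{dT}$.*

The last claim follows because $\Phi_{\mathcal A}(T,rC)\le r\,\Phi_{\mathcal A}(T,C)$ for $r\ge1$. The learner in (ii) needs only an upper bound on the corruption, so with a guess $\bar C$ it keeps its guarantee for every $C\le\bar C$.

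For (ii), we turn (1) into a gradient estimator in which no comparison has weight above $O(P)$. We then use this estimator inside a phased elimination scheme. Appendix A gives the details. The core of (i) is a family of perturbations that is hard to see from every action.

**Lemma 1 (Hidden Perturbations).** *Let $0<P<P(y,\varepsilon)$. There is a finitely supported law $\nu$ on functions $\psi$ with $\psi(x)=0$, $\|\psi\|\le\frac12$ and $w_L(\nabla\psi(x))=4\varepsilon$, such that*
$$\mathbb E_\nu|\psi(a)|\le5(\varepsilon+h(a))/P\quad\text{for all }a\in\mathcal A.$$

**Proof.** Let $\Psi$ be the set of functions with the three listed properties. Take any finitely supported $X$. Keep it with probability $\varepsilon/(\varepsilon+\mathbb Eh(X))$, and otherwise replace it by $x$. The new point has expected $h$-value at most $\varepsilon$, so it violates (1) for some $\phi$. Shifting and scaling $\phi$ gives a $\psi\in\Psi$ with
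$$\mathbb E|\psi(X)|\le4(\varepsilon+\mathbb Eh(X))/P.$$

Fix a finite set $N\subset\mathcal A$, and apply the minimax theorem to the payoff $|\psi(a)|-4(\varepsilon+h(a))/P$ on $N\times\Psi$. It gives a finitely supported $\nu$ whose expected payoff is at most $\varepsilon/(2P)$ at every $a\in N$. The payoff is Lipschitz in $a$, uniformly over $\Psi$. So if $N$ is a fine enough net, the expected payoff is at most $\varepsilon/P$ on all of $\mathcal A$. ∎

**Proof of Theorem 1(i).** Assume $C>0$. Fix $y$, $\varepsilon$ and $0<P<P(y,\varepsilon)$. Draw $\psi\sim\nu$ and a uniform sign, and let the utility be $\mu_\pm=-h\pm\psi\in\mathcal F$. The adversary plays $c_t=\mp(\psi(a_t)-\psi(a_t'))$ until this would exceed its budget, and plays zero afterwards.

Let $g_\pm$ be the gap functions of $\mu_\pm$. On $L$, the function $\psi$ differs from its linearization at $x$ by at most $\varepsilon/2$. Hence $\max_L\psi-\min_L\psi\ge3\varepsilon$. For every $a\in\mathcal A$ this gives
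$$g_+(a)+g_-(a)\ge(\max_L\psi-\varepsilon)+(-\min_L\psi-\varepsilon)+2h(a)\ge\varepsilon+2h(a).\tag{2}$$

Now run the learner, with the same random seeds, on the uncorrupted utility $-h$. This reference run is independent of $\psi$. Along it, put $r_t=2\varepsilon+h(a_t)+h(a_t')$. Let $\tau$ be the first round with $\sum_{t\le\tau}r_t>PC/10$, or $T$ if there is none. Then
$$\sum_{t\le\tau}r_t\ge\min\{PC/10,\ 2\varepsilon T\}.$$

Given the reference run, Lemma 1 bounds the expected cost of masking all rounds before $\tau$ by $(5/P)(PC/10)=C/2$. With probability at least $\frac12$, this cost is at most $C$. The cost is the same for both signs. On that event, both true runs play the reference actions through round $\tau$.

By (2), round $t\le\tau$ then contributes at least $r_t/2$ to the sum of gaps, on average over the sign. The expected sum of gaps is therefore at least $\frac14\min\{PC/10,2\varepsilon T\}$. Only finitely many instances are averaged, so one of them attains this value. Taking the supremum over $P,y,\varepsilon$ bounds the learner's worst-case regret as claimed. ∎

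## 5. The Price of Shape and the Price of Curvature

We first evaluate the price on familiar bodies. Write $\ell_\varepsilon=\log(2d/\varepsilon)$.

**Theorem 2 (Explicit Rates).** *Under Assumptions 1–3:*

*(a) For every body, $P_{\mathcal A}(\varepsilon)=O(d\,\ell_\varepsilon)$. Hence $V_{\mathcal A}=\tilde O(d^{3/2}\sqrt T+dC)$.*

*(b) For every polytope there is $\varepsilon_{\mathcal A}\in(0,1]$ such that $P_{\mathcal A}(\varepsilon)\ge d/8$ for all $\varepsilon\le\varepsilon_{\mathcal A}$. Hence $V_{\mathcal A}=\tilde\Theta(dC)$ when $\sqrt{dT}\le C\le\varepsilon_{\mathcal A}T/d$.*

*(c) For the unit ball, $V_{\mathcal A}=\tilde O(d\sqrt T+\sqrt d\,C)$ for all $C$. When $C\ge\sqrt{dT}$, we have $V_{\mathcal A}=\tilde\Theta(\min\{T,\sqrt d\,C\})$.*

*(d) For the cube $[-d^{-1/2},d^{-1/2}]^d$ and $C\ge\sqrt{dT}$,*
$$V_{\mathcal A}=\tilde\Theta\Big(\min\Big\{T,\ \sqrt d\,C+\min\{dC,\sqrt{CT}\}\Big\}\Big).$$

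The proof is in Appendix B. On the cube, no single coefficient describes the cost of corruption. The rate is $dC$ up to $C=T/d^2$, then $\sqrt{CT}$ up to $C=T/d$, and then $\sqrt d\,C$.

**Remark.** The $\Omega(dT^\rho)$ argument of Cheng et al. uses actions in a cube. For $\rho=\frac34$, $C_\kappa=1$ and $T=d^4$, it is the cube in (d). The argument would give regret $\Omega(d^4)$, whereas (d) gives $\tilde O(d^{7/2})$ for every link satisfying Assumption 3. That argument masks each coordinate with a separate corruption sequence, but a single adversary has to mask them all. Part (b) establishes the coefficient $d$ for arbitrary corruption by a different route.

The lower bounds in Theorem 2 use only linear test functions in (1). The next theorem shows that in general these do not suffice.

For $d$ a power of 4, $d\ge4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). Let $u_1,\dots,u_N$ be all their vectors, so $N=d(d+2)/2$. The *Kerdock polytope* is $\mathcal K=\mathrm{conv}\{\pm u_j\}$.

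**Theorem 3 (Unknown Curvature Reduces Robustness).** *Let $\mathcal A=\mathcal K$, and let Assumptions 2–3 hold.*

*(a) For the class $\mathcal F$,*
$$\Omega\big(\min\{T,\ d^{3/4}C\}\big)\le V_{\mathcal K}(T,C)\le\tilde O\Big(\sqrt{d^{3/4}\,(C+\sqrt{dT})\,T}\Big).$$

*(b) Let $T\ge d^4$. Suppose the learner knows the link and $C$, and knows that $\mu(a)=\theta\cdot a-\frac m2|a|^2$ with $|\theta|\le1$ and a given $m\in[0,1]$. Then it can achieve*
$$\mathrm{Reg}_T=O\Big(\sqrt{d^{1/2}CT}+T/\sqrt d\Big).$$

For $T\ge d^4$, the budget at which regret becomes linear for $\mathcal F$ is thus $\tilde\Theta(T/d^{3/4})$. At $C=T/d^{3/4}$, the utilities in (b) have regret only $O(Td^{-1/8})$.

The core of the proof is the following construction. It bends the linear function $u_i\cdot a$ so that it is small on average, without changing its gradient at the origin. The rest of the proof is in Appendix C.

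**Lemma 2 (Bent Coordinates).** *There are $C^2$ functions $\phi_1,\dots,\phi_N$ with $\phi_i(0)=0$, $\nabla\phi_i(0)=u_i$ and $\|\phi_i\|\le3$, such that*
$$\frac1N\sum_i|\phi_i(a)|\le8d^{-3/4}\quad\text{for all }a\in\mathcal K.$$

**Proof.** Put $\delta=d^{-1/2}$. Let $\chi$ be the odd $C^2$ function that vanishes on $[0,2\delta]$ and whose second derivative on $[0,\infty)$ is the symmetric tent of height $1/\delta$ over $[2\delta,4\delta]$. Then $|\chi(t)-t|\le3\delta$ for all $t$. Define
$$\phi_i(a)=u_i\cdot a-\sum_{j\ne i}(u_i\cdot u_j)\,\chi(u_j\cdot a).$$
The value and gradient at the origin are as stated.

Write $a=\sum_j\gamma_ju_j$ with $\sum_j|\gamma_j|\le1$. Then $|u_j\cdot a-\gamma_j|\le\delta$. So $\chi$ and $\chi''$ vanish at $u_j\cdot a$ unless $j$ lies in $J=\{j:|\gamma_j|>\delta\}$, a set of size at most $1/\delta$.

The Hessian of $\phi_i$ at $a$ is a combination of the matrices $u_ju_j^\top$, $j\in J$, with coefficients in $[-1,1]$. The Gram matrix of these vectors has norm at most $1+\delta|J|\le2$. Hence $H(\phi_i)\le2$, and so $|\nabla\phi_i|\le3$ on $\mathcal K$.

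Let $e_j=\gamma_j-\chi(u_j\cdot a)$. Then $|e_j|\le4\min\{|\gamma_j|,\delta\}$, so $\sum_j|e_j|\le4$ and $\sum_je_j^2\le16\delta$. The residual $v=\sum_je_ju_j$ therefore satisfies
$$|v|^2\le\sum_je_j^2+\delta\Big(\sum_j|e_j|\Big)^2\le32\delta.$$
Finally, $\phi_i(a)=u_i\cdot v+\chi(u_i\cdot a)$ and $\sum_i|\chi(u_i\cdot a)|\le5$. The $u_i$ form a union of orthonormal bases, so
$$\frac1N\sum_i|\phi_i(a)|\le\frac{|v|}{\sqrt d}+\frac5N\le8d^{-3/4}.\qquad∎$$

## 6. Conclusion

For smooth strongly concave dueling with fixed parameters and a known budget $C\ge\sqrt{dT}$, Definition 1 determines the best possible regret on each convex body up to logarithmic factors. The coefficient $d$ is right for polytopes at small corruption rates, and it is too large by a factor of about $\sqrt d$ on the ball. Unknown curvature can make corruption polynomially more effective. Efficient algorithms, the sharp dependence on the condition number, and the regime $C<\sqrt{dT}$ are left open here.

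## Appendix A. Proof for Theorem 1(ii)

### A.1 From Designs to Estimators

**Lemma 3 (Bounded Weights).** *Suppose $X$ and $P$ satisfy (1). For each $z\in L-L$ there is a function $\omega$ with $|\omega|\le P$ such that*
$$\big|\mathbb E[\omega(X)(\phi(X)-\phi(x))]-\nabla\phi(x)\cdot z\big|\le8\varepsilon\|\phi\|\quad\text{for all }\phi.$$

**Proof.** By (1), the linear functional $\phi\mapsto\nabla\phi(x)\cdot z$ is dominated by the sum of the seminorms $p_1(\phi)=P\,\mathbb E|\phi(X)-\phi(x)|$ and $p_2(\phi)=8\varepsilon\|\phi\|$.

Apply Hahn–Banach to the diagonal of the space of pairs $(\phi_1,\phi_2)$, with seminorm $p_1(\phi_1)+p_2(\phi_2)$. This splits the functional into two linear functionals, dominated by $p_1$ and $p_2$ respectively. The first has norm at most $P$ on a subspace of $L^1(\mathrm{law}(X))$. It is therefore represented by a function bounded by $P$. ∎

We also use a standard net argument. For a convex body $S$, a volume comparison gives a set $Z\subset S-S$ with $|Z|\le5^d$ and $S-S\subset Z+\frac12(S-S)$. Hence $w_S(v)\le2\max_{z\in Z}|v\cdot z|$. Given numbers $(m_z)_{z\in Z}$, let $\hat v$ minimize $\max_z|\hat v\cdot z-m_z|$. Then, for every $v$,
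$$w_S(\hat v-v)\le4\max_{z\in Z}|m_z-v\cdot z|.\tag{3}$$

### A.2 The Algorithm

The learner optimizes $u=\sigma'(0)\mu$, which belongs to $\mathcal F(l_\sigma\alpha,L_\sigma\beta,L_\sigma G)$. In the rest of this appendix, $\alpha,\beta,G$ denote these rescaled constants, and $g=\max u-u$. Put
$$\kappa=\beta/\alpha,\quad K=12\kappa,\quad q=\frac1{4\kappa K^2},\quad m=\Big\lceil\frac{2\log K}q\Big\rceil,\quad\varepsilon_k=2G\cdot2^{-k}.$$

**Algorithm 1.** Start with $S_0=\mathcal A$. For $k=0,\dots,\lceil\log_2T\rceil-1$:

1. Pick any $p_0\in S_k$.
2. For $i=0,\dots,m-1$, estimate $\nabla u(p_i)$ by $\hat v_i$ using Lemma 4. Let $b_i$ maximize $\hat v_i\cdot b$ over $S_k$, and set $p_{i+1}=p_i+q(b_i-p_i)$.
3. Estimate $\nabla u(p_m)$ by $\hat v_m$, and set
$$S_{k+1}=\{a\in S_k:-\hat v_m\cdot(a-p_m)+\tfrac\alpha2|a-p_m|^2\le\varepsilon_k\}.$$

Afterwards, play any point of the last set against itself. Stop after $T$ rounds. If a step is ever undefined, play arbitrarily from then on.

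The sets $S_j$ are compact and convex. The invariant we maintain is
$$\{g\le\varepsilon_j\}\subset S_j\subset\{g\le K\varepsilon_j\}\quad\text{for all }j\le k.\tag{$I_k$}$$
It holds for $k=0$. By strong concavity it implies $\mathrm{diam}(S_k)^2\le8K\varepsilon_k/\alpha$. Write $C'=C+\sqrt{T(d+\log T)}$.

**Lemma 4 (Gradient Estimation).** *Assume $(I_k)$, and let $p\in S_k$. The learner can compute $\hat v$ such that $w_{S_k}(\hat v-\nabla u(p))\le\varepsilon_k/K$ with probability at least $1-T^{-2}$. The expected regret of the procedure within the horizon is $O(1+\Phi_{\mathcal A}(T,C'))$.*

**Proof.** Write $S=S_k$ and $\varepsilon=\varepsilon_k$. Let $s\le1/K$ be a small positive constant, and put $\lambda=Ks^2/\alpha$. We take $s$ small enough that $\lambda\max\{\beta,2G\}\le1$, and impose one more condition below.

*Step 1: choosing a lens.* The learner picks any $\tilde u\in\mathcal F(\alpha,\beta,G)$ whose gap $\tilde g$ satisfies $(I_k)$. One exists, because $u$ qualifies. For any $a$, consider the largest $j\le k$ with $\tilde g(a)\le\varepsilon_j$. Then $a\in S_j$, and so
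$$g(a)\le K(\varepsilon+2\tilde g(a)).\tag{4}$$

Let $x\in S$ be the maximizer of $\tilde u$, and let $y=x+\lambda\nabla\tilde u(x)$. Then $x$ is the projection of $y$, and $|y-x|\le1$. With $f(a)=-\nabla\tilde u(x)\cdot(a-x)\ge0$, we have
$$h=\lambda f+\tfrac12|a-x|^2,\qquad f+\tfrac\alpha2|a-x|^2\le\tilde g\le f+\tfrac\beta2|a-x|^2\le h/\lambda.$$
Let $L$ be the lens at level $\lambda\varepsilon$. For $a\in S$,
$$h(x+s(a-x))\le\max\{\lambda s,\ s^2/\alpha\}\,\tilde g(a)\le\lambda\varepsilon.$$
Thus $s(S-S)\subset L-L$.

Choose a design $X$ for $(y,\lambda\varepsilon)$ with constant $P\le P_{\mathcal A}(\lambda\varepsilon)+1/C'$. The price is finite by Appendix B.2. By (4), $\mathbb Eg(X)\le3K\varepsilon$. For each $z$ in the net $Z$ of $S-S$, let $\omega_z$ be the weight that Lemma 3 assigns to $sz$.

*Step 2: the comparisons.* Draw independent copies $X_1,\dots,X_n$ of $X$, one per round. Compare $p+s(X_i-p)$ with the anchor $\bar p=p+s(x-p)$. Let $o_i\in\{0,1\}$ indicate that the first action wins. Define
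$$\phi(a)=\frac1s\Big[\sigma\big(\mu(p+s(a-p))-\mu(\bar p)\big)-\frac12\Big],\qquad m_z=\frac1{s^2n}\sum_i\omega_z(X_i)\big(o_i-\tfrac12\big).$$
Then $\phi(x)=0$ and $\nabla\phi(x)=\nabla u(\bar p)$. By the chain rule, $\|\phi\|\le M$ for a constant $M$ that does not depend on $s$.

*Step 3: bias.* Lemma 3 and the smoothness of $u$ give
$$\Big|\frac1s\mathbb E[\omega_z(X)\phi(X)]-\nabla u(p)\cdot z\Big|\le\frac{8\lambda\varepsilon M}s+\beta s\,\mathrm{diam}(S)^2\le8K\Big(\frac M\alpha+\kappa\Big)s\varepsilon.$$
Fix $s$ so that this is at most $\varepsilon/(8K)$.

*Step 4: noise and corruption.* Write $o_i-\frac12=s\phi(X_i)+e_i+\zeta_i$. Here $|e_i|\le L_\sigma|c_i|$, and $\zeta_i\in[-1,1]$ has mean zero given the past, $X_i$ and $c_i$. The $e_i$ change $m_z$ by at most $PL_\sigma C/(s^2n)$. The terms
$$\omega_z(X_i)(s\phi(X_i)+\zeta_i)-s\,\mathbb E[\omega_z(X)\phi(X)]$$
are martingale differences bounded by $2P$.

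Apply Azuma's inequality and a union bound over $Z$. For a suitable
$$n=O\big(1+PC/\varepsilon+P^2(d+\log T)/\varepsilon^2\big),$$
noise and corruption together change every $m_z$ by at most $\varepsilon/(8K)$, with probability at least $1-T^{-2}$. Inequality (3) now gives the stated accuracy.

*Step 5: regret.* Since $g$ is convex, each round has expected regret $O(\varepsilon)$. Using $\min\{a,b\}\le\min\{a,\sqrt{ab}\}$, we get
$$\varepsilon\min\{T,n\}=O\big(1+\min\{\varepsilon T,PC'\}\big).$$
This is $O(1+\Phi_{\mathcal A}(T,C'))$, because $\lambda$ is a constant. ∎

**Lemma 5 (Elimination).** *If $(I_k)$ holds and all estimates in phase $k$ have the accuracy of Lemma 4, then $(I_{k+1})$ holds.*

**Proof.** Write $\varepsilon=\varepsilon_k$. Since $a^*\in S_k$, concavity gives $\nabla u(p_i)\cdot(b_i-p_i)\ge g(p_i)-\varepsilon/K$. By smoothness,
$$g(p_{i+1})\le(1-q)g(p_i)+q\varepsilon/K+4q^2\kappa K\varepsilon.$$
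Iterating yields $g(p_m)\le3\varepsilon/K=\varepsilon/(4\kappa)$.

For $a\in S_k$, put $f=-\nabla u(p_m)\cdot(a-p_m)$ and $r=|a-p_m|$. If $g(a)\le\varepsilon/2$, strong concavity gives $f+\frac\alpha2r^2\le\varepsilon/2$. Hence $a\in S_{k+1}$.

Conversely, let $a\in S_{k+1}$, so that $f+\frac\alpha2r^2\le\frac32\varepsilon$. Smoothness at the point $p_m+(a-p_m)/(2\kappa)$ gives
$$f+\tfrac\alpha4r^2\ge-2\kappa\,g(p_m)\ge-\varepsilon/2.$$
Subtracting gives $\alpha r^2\le8\varepsilon$. Therefore
$$g(a)\le g(p_m)+f+\tfrac\beta2r^2\le\big(\tfrac14+\tfrac32+4\kappa\big)\varepsilon\le K\varepsilon_{k+1}.\qquad∎$$

**Proof of Theorem 1(ii).** The algorithm calls Lemma 4 at most $O(\log T)$ times. Some call fails with probability $O(T^{-2}\log T)$, which contributes $O(1)$ regret. Each call that starts before any failure costs $O(1+\Phi_{\mathcal A}(T,C'))$ in expectation. If no call fails, every point of the last set has gap $O(1/T)$. ∎

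## Appendix B. Proof for Theorem 2

### B.1 Two Tools for Building Designs

**Lemma 6 (Shrinking and Truncating).** *Fix $y,\varepsilon$ and $\Lambda,Q\ge1$. Let $X\in\mathcal A$ be finitely supported, with $\mathbb Eh(X)\le\Lambda\varepsilon$. Suppose that for each $z\in L-L$ there is a random variable $W$ on the same space with*
$$\big|\mathbb E[W(\phi(X)-\phi(x))]-\nabla\phi(x)\cdot z\big|\le\Lambda\varepsilon H(\phi)\quad\text{for all }\phi.\tag{5}$$
*Suppose also that $W$ is a sum of independent centered terms, each bounded by $Q$, with total variance at most $Q^2$. Then $P(y,\varepsilon)=O(\Lambda Q\log(2Q/\varepsilon))$.*

**Proof.** Let $X'=x+(X-x)/\Lambda$. By convexity, $\mathbb Eh(X')\le\varepsilon$.

Bernstein's inequality gives $\Pr(|W|>tQ)\le2e^{-t}$ for $t\ge6$. So $\mathbb E(|W|-tQ)_+\le\varepsilon$ for $t=6+\log(2Q/\varepsilon)$.

Apply (5) to the function $a\mapsto\Lambda\phi(x+(a-x)/\Lambda)$. It has the same gradient at $x$ as $\phi$. Its Hessian norm is at most $\|\phi\|/\Lambda$, and its oscillation is at most $2\|\phi\|$. We obtain
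$$\nabla\phi(x)\cdot z\le tQ\Lambda\,\mathbb E|\phi(X')-\phi(x)|+3\varepsilon\|\phi\|.$$
Maximizing over $z$ gives (1). ∎

We call the left side of (5) the *bias*. The next lemma converts an estimator for linear functions into one for smooth functions. It averages several independent actions, so that the location of a comparison depends only weakly on each direction being tested.

**Lemma 7 (Averaging).** *Let $S\subset\mathcal A$ be convex with diameter $\Delta$, and let $x\in S$. Let $(a,a')$ be a finitely supported random pair in $S$. Suppose each $z\in S-S$ has a weight $\omega_z(a,a')$ with*
$$\mathbb E[\omega_z\,(a-a')]=z,\qquad|\omega_z|\le b,\qquad\mathbb E\omega_z^2\le v^2,$$
*where $v\ge1$. Then there is a finitely supported $X\in S$, and a $W$ for each $z$, with bias at most $2\Delta^2H(\phi)$. Each $W$ has the form required in Lemma 6, with $Q=2b+3v^{3/2}$.*

**Proof.** Let $k=\lceil v\rceil$. Draw $k$ independent pairs $(a_j,a_j')$ and independent uniform signs $\xi_j$. Let $Y_j=a_j$ if $\xi_j=1$, and $Y_j=a_j'$ otherwise. Set
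$$X=\frac1k\sum_jY_j,\qquad W=2\sum_j\xi_j\,\omega_z(a_j,a_j').$$
The terms of $W$ are bounded by $2b$, and its variance is at most $4kv^2\le8v^3$.

Let $X^{(j)}\in S$ be $X$ with $Y_j$ replaced by $x$. It is independent of the $j$-th pair. Averaging over $\xi_j$ alone and using the mean value theorem,
$$2\,\mathbb E_{\xi_j}[\xi_j\phi(X)]=\tfrac1k\nabla\phi(X^{(j)})\cdot(a_j-a_j')+R_j,\qquad|R_j|\le\Delta^2H(\phi)/k^2.$$
Multiply by $\omega_z(a_j,a_j')$, take expectations, and sum over $j$. The remainders contribute at most $v\Delta^2H(\phi)/k\le\Delta^2H(\phi)$. The main terms give $\frac1k\sum_j\mathbb E\nabla\phi(X^{(j)})\cdot z$, which is within $\Delta^2H(\phi)$ of $\nabla\phi(x)\cdot z$. ∎

To pass from prices to regret, note that scales $\varepsilon<1/T$ contribute at most 1 to $\Phi_{\mathcal A}$. On all other scales, $\ell_\varepsilon\le\log(2dT)$.

### B.2 Part (a): All Bodies

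The Kiefer–Wolfowitz theorem (1960) says that a compact set spanning $\mathbb R^d$ carries a finitely supported law whose second moment matrix $\Sigma$ satisfies $z^\top\Sigma^{-1}z\le d$ on the whole set.

Apply it to $L-L$, and take $\omega_z=z^\top\Sigma^{-1}(a-a')$. Lemma 7 applies with $S=L$, $b=d$ and $v=\sqrt d$. Lemma 6 then applies with $\Lambda=16$ and $Q=O(d)$. This bounds the price, and Theorem 1(ii) gives the regret bound. ∎

### B.3 Part (b): Polytopes

Take a chain of faces $\{x\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_d=\mathcal A$, and points $p_i\in F_i\setminus F_{i-1}$. Let $f_i$ be an affine function that is nonnegative on $\mathcal A$ and vanishes there exactly on $F_{i-1}$. Then $f_i(p_i)>0$, and $f_j(p_i)=0$ for $j>i$.

Rescale $f_2,\dots,f_d$ in turn so that $f_i(p_i)\ge\sum_{j<i}f_j(p_i)$. With $f=\sum_if_i$, this gives $f_i(p_i)\ge f(p_i)/2$. Then rescale all of them by a common factor so that $\sum_i|\nabla f_i|\le1/64$.

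Take $y=x-\nabla f$, so that $h=f+\frac12|a-x|^2$. For small $\varepsilon$, the point of the segment $[x,p_i]$ at which $f=\varepsilon/2$ lies in $L$, because its squared distance from $x$ is proportional to $\varepsilon^2$. Hence $w_L(\nabla f_i)\ge\varepsilon/4$.

Inequality (1) with $\phi=f_i$ now gives $P\,\mathbb Ef_i(X)\ge\varepsilon/8$. Summing over $i$ and using $\mathbb Ef(X)\le\varepsilon$ gives $P\ge d/8$. The regret claim follows from Theorem 1 and part (a). ∎

### B.4 Part (c): The Ball

*Lower bound.* Take $y=0$ and $\varepsilon\le1/32$. Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, and test (1) with $\phi(a)=\theta\cdot a$. We have $w_L(\theta)=2\sqrt{2\varepsilon}$ and $8\varepsilon\le\sqrt{2\varepsilon}$. Also,
$$\mathbb E|\theta\cdot X|\le(\mathbb E|X|^2/d)^{1/2}\le\sqrt{2\varepsilon/d}.$$
Hence $P_{\mathcal A}(\varepsilon)\ge\sqrt d$. The same argument applies to the cube.

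*Upper bound.* Part (a) covers $d=1$, so let $d\ge2$. The lens is a convex body of revolution about a line through $0$ and $y$. Let $r_1$ be its length along this axis, and let $r_2$ be its largest radius.

The lens contains an axial segment of length $r_1$ and an orthogonal disc of radius $r_2$. It therefore contains their Minkowski average, which is a cylinder. So it contains an ellipsoid $p+MB$ with semi-axes $r_1/4$ and $r_2/2$, where $B$ is the unit ball. Moreover, $L-L\subset6MB$ and $\|M\|_{\rm op}^2\le2\varepsilon$.

Let $\xi$ be a uniform sign vector, and let $X=p+M\xi/\sqrt d\in L$. For $z=M\zeta\in L-L$, set $W=\sqrt d\,\zeta\cdot\xi$. By the mean value theorem, $\sqrt d\,\mathbb E[\xi_i\phi(X)]$ is within $2\|M\|_{\rm op}^2H(\phi)/\sqrt d$ of $\mathbb E\nabla\phi(X)\cdot Me_i$.

Since $\sum_i|\zeta_i|\le6\sqrt d$, it follows that $\mathbb E[W\phi(X)]$ is within $24\varepsilon H(\phi)$ of $\mathbb E\nabla\phi(X)\cdot z$. The latter is within $8\varepsilon H(\phi)$ of $\nabla\phi(x)\cdot z$. Lemma 6 with $\Lambda=32$ and $Q=6\sqrt d$ gives $P_{\mathcal A}(\varepsilon)=O(\sqrt d\,\ell_\varepsilon)$. Theorem 1 completes the proof. ∎

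### B.5 Part (d): The Cube

Let $r=d^{-1/2}$ and $\Gamma_\varepsilon=\sqrt d+\min\{d,1/\varepsilon\}$. We show that $P_{\mathcal A}(\varepsilon)=O(\Gamma_\varepsilon\ell_\varepsilon)$ for all $\varepsilon$, and that $P_{\mathcal A}(\varepsilon)=\Omega(\Gamma_\varepsilon)$ for $\varepsilon\le1/32$. The regret formula then follows from Theorem 1. For its lower bound, use the two scales $\varepsilon=1/32$ and $\varepsilon=\min\{1,\sqrt{C/T}\}/32$.

*Lower bound.* The bound $\sqrt d$ from B.4 suffices unless $\sqrt d\ge32$ and $\varepsilon\le r/8$. In that case take $y=-2r\mathbf 1$, so that $x=-r\mathbf 1$. Test (1) with $\phi(a)=a_i-x_i$.

The lens contains $x+te_i$ for $t=\min\{2r,\varepsilon/(2r)\}$, and $8\varepsilon\le t/2$. Since $h(a)\ge r\sum_i(a_i-x_i)$, the average over $i$ of $\mathbb E|X_i-x_i|$ is at most $\varepsilon r$. Hence
$$P\ge\frac t{2\varepsilon r}=\min\{1/\varepsilon,\ d/4\}.$$

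*Upper bound.* Fix $y$, and reflect coordinates so that every $x_i\le0$. With $\theta_i=|y_i-x_i|$,
$$h(a)=\sum_i\theta_i|a_i-x_i|+\tfrac12|a-x|^2.$$
Define
$$\vartheta_i=\theta_i+r\sqrt\varepsilon,\quad t_i=\min\{r,\vartheta_i\},\quad m_i=\min\Big\{\frac{t_i}2,\ \max\Big\{\varepsilon r,\frac\varepsilon{d\vartheta_i}\Big\}\Big\},\quad p_i=\frac{m_i}{t_i}.$$
Let $X_i=x_i+t_iB_i$, where the $B_i$ are independent Bernoulli variables with means $p_i\le\frac12$. Since $r\sum_i\vartheta_i\le2$,
$$\mathbb Eh(X)\le\tfrac32\sum_im_i\vartheta_i\le\tfrac92\varepsilon.$$

Every $z\in L-L$ satisfies $|z_i|\le2r$, $|z|^2\le8\varepsilon$ and $\sum_i\vartheta_i|z_i|\le5\varepsilon$. Set
$$W=\sum_i\frac{z_i(B_i-p_i)}{m_i(1-p_i)}.$$
By the mean value theorem, the $i$-th term contributes $z_i\,\mathbb E\partial_i\phi(X)$ to $\mathbb E[W\phi(X)]$, up to an error of $|z_i|t_iH(\phi)$. The bias is therefore at most
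$$\big(5\varepsilon+|z|\,\mathbb E|X-x|\big)H(\phi)\le14\varepsilon H(\phi).$$

Since $t_i\ge r\sqrt\varepsilon$, each term of $W$ is bounded by
$$|z_i|/m_i\le2\sqrt{8d}+\min\{2/\varepsilon,\ 5d\}.$$
Since $\vartheta_i/t_i\le1+\vartheta_i/r$, the variance of $W$ is at most
$$2\sum_i\frac{z_i^2}{m_it_i}\le4\sum_i\frac{z_i^2}{t_i^2}+\frac{2d}\varepsilon\sum_i\frac{z_i^2\vartheta_i}{t_i}\le32d+36d.$$
Lemma 6 applies with $\Lambda=14$ and $Q=O(\Gamma_\varepsilon)$. ∎

## Appendix C. Proof for Theorem 3

**Lower bound in (a).** Take $y=0$ and $\varepsilon=1/288$, so that $w_L(u_i)=1/6$. Apply (1) to the functions of Lemma 2, and average over $i$. This gives
$$\tfrac16\le8Pd^{-3/4}+\tfrac1{12}.$$
So $P_{\mathcal K}(1/288)\ge d^{3/4}/96$, and Theorem 1(i) applies.

**A linear estimator.** Let $U$ be uniform on $\{u_j\}$, and let $U_0$ be uniform on the unit sphere. For each $i$,
$$\mathbb E(u_i\cdot U)^4=\frac{1+\frac12}N=\frac3{d(d+2)}=\mathbb E(u_i\cdot U_0)^4.$$
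Expanding the squared norm of $\mathbb EU^{\otimes4}-\mathbb EU_0^{\otimes4}$ shows that these two tensors are equal. Hence $\mathbb E(\theta\cdot U)^4\le3|\theta|^4/d^2$ for all $\theta$. Also $\mathbb E(\theta\cdot U)^2=|\theta|^2/d$. Hölder's inequality gives
$$\mathbb E|\theta\cdot U|\ge|\theta|/\sqrt{3d}.$$

The compact convex set $\{\mathbb E[2\omega(U)U]:|\omega|\le\sqrt{3d}\}$ thus has support function at least $2|\theta|$, so it contains $\mathcal K-\mathcal K$. Every $z\in\mathcal K-\mathcal K$ therefore has a weight with
$$\mathbb E[2\omega_z(U)U]=z,\qquad|\omega_z|\le\sqrt{3d}.\tag{6}$$

**Upper bound in (a).** Apply Lemma 7 with $S=\mathcal K$, the pair $(U,-U)$, and $b=v=\sqrt{3d}$. The bias is at most $8H(\phi)$, and $h\le4$. So Lemma 6 applies for every $y$, with $\Lambda=8/\varepsilon$ and $Q=O(d^{3/4})$. This gives $P_{\mathcal K}(\varepsilon)=O(d^{3/4}\ell_\varepsilon/\varepsilon)$, and hence
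$$\Phi_{\mathcal K}(T,C)=\tilde O\big(1+\sqrt{d^{3/4}CT}\big).$$
Now apply Theorem 1(ii).

**Part (b).** Put $\delta=(\sqrt d\,C/T)^{1/2}+d^{-1/2}$. The claim is trivial if $\delta\ge1$. Otherwise, compare $U$ with $-U$ for $n=\lceil\delta T\rceil$ rounds, with a fresh $U$ each time. The quadratic terms cancel. So the uncorrupted winning probability is
$$\tfrac12+2\sigma'(0)\,\theta\cdot U+O((\theta\cdot U)^2).$$

For $z$ in the net $Z$ of $\mathcal K-\mathcal K$, let $m_z$ be the average of $\omega_z(U)(o-\frac12)/\sigma'(0)$ over these rounds, where $o$ indicates that $U$ wins. By (6), it estimates $\theta\cdot z$ with three errors:

- The nonlinearity of the link contributes $O(\sqrt d\;\mathbb E(\theta\cdot U)^2)=O(d^{-1/2})$.
- Corruption contributes $O(\sqrt d\,C/n)=O(\delta)$.
- By Azuma's inequality, the largest martingale error over $Z$ has expectation $O(d/\sqrt n)$. This is $O(\delta)$, because $n\ge d^{7/2}$.

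Inequality (3) gives an estimate $\hat\theta$ with $\mathbb E\,w_{\mathcal K}(\hat\theta-\theta)=O(\delta)$. In the remaining rounds, play a maximizer of $\hat\theta\cdot a-\frac m2|a|^2$ against itself. Its gap is at most $w_{\mathcal K}(\hat\theta-\theta)$. The total regret is $O(n+\delta T)=O(\delta T)$, as claimed. ∎
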